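# The Price of Linearity in Minimax Regret Estimation of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A real Gaussian vector $x$ of length $m$ with uncertain covariance is observed through a known matrix $H$ of full column rank, in independent Gaussian noise of known covariance. Eldar and Merhav derived a linear estimator that minimizes the worst-case *regret*, the excess mean-squared error (MSE) over an estimator that knows the covariance. They asked how much is lost by excluding nonlinear estimators. We bound the ratio of the linear to the unrestricted minimax regret from both sides. For their two uncertainty models, eigenvalue bands that commute with the channel and spectral-norm balls, the worst ratio lies between 4 and 5. Without commutation, the band model behaves very differently. For bands of relative half-width at most $\epsilon\le 1/2$, the worst ratio is of order $1+\epsilon\sqrt m$. For arbitrary bands it lies between $m-1$ and $m+O(m^{2/3})$. All the upper bounds hold for the ordinary minimax MSE estimator, and all the lower bounds come from explicit examples.

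## 1 Introduction

Linear estimation rests on the fact that, for a Gaussian signal in Gaussian noise, no estimator has a smaller MSE than the Wiener filter [1]. When the signal covariance is only known to lie in a set with a largest element, the filter matched to that element minimizes the worst-case MSE, so linearity again costs nothing. Robust filters of this kind are surveyed in [2].

Eldar and Merhav [3] proposed to minimize the worst-case regret instead. They found the optimal linear estimator when each eigenvalue of the signal covariance lies in a given band and the eigenvectors are aligned with the channel. They also observed that linearity now has a cost, since the optimal estimator is nonlinear even for a Gaussian scalar. After comparing linear with cubic estimators in the scalar case, they left open the loss against arbitrary estimators in the general linear model. Subsequent work treated ratio criteria and other covariance uncertainties for linear estimators [4, 5, 6]. We know of no earlier bound on this loss for the uncertainty models of [3].

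The analogous question for the worst-case MSE is better understood. For a deterministic signal in a hyperrectangle, observed directly in white Gaussian noise, linear estimators lose a factor of at most 1.25 [7]. With indirect observations they remain optimal up to logarithmic factors over a large class of signal sets [8]. For Wasserstein balls around Gaussian laws, affine estimators are exactly optimal [9]. These results do not control the regret, which can be far smaller than the MSE.

A gap that grows with the dimension is classical when all components share one unknown variance, because the James–Stein estimator can learn that variance [10, 11]. In a band model, however, the $m$ variances vary independently and only one vector is observed. One might therefore expect the loss to stay bounded.

In Section 3 we confirm this expectation for commuting bands, and also for spectral-norm balls with arbitrary $H$. The loss is at most 5, and it can exceed 4 already for a scalar. In particular, no estimator improves the worst-case regret of the estimator of [3] by more than a factor of 5.

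Without commutation the expectation fails. In Section 4 we show that for bands of relative half-width $\epsilon\le1/2$, the worst loss is of order $1+\epsilon\sqrt m$. A guarantee that is uniform over models and dimensions thus holds precisely when $\epsilon=O(m^{-1/2})$. In Section 5 we prove that for arbitrary bands the loss is at most $m+O(m^{2/3})$. In Section 6 we construct examples whose loss approaches at least $m-1$, so the leading constant is exact. The examples of Sections 4 and 6 use components with very different variances, and those of Section 6 also use very wide bands and an ill-conditioned $H$.

We begin in Section 2 by stating the problem and reducing it to a convenient form.

## 2 Problem Formulation

All vectors and matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

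Consider the model
$$y=Hx+w, \tag{1}$$
where $H$ is a known $n\times m$ matrix of rank $m$. The vectors $x\sim\mathcal N(0,C_x)$ and $w\sim\mathcal N(0,C_w)$ are independent, and $C_w>0$ is known. The regret of an estimator $\hat x$ is
$$E\|\hat x-x\|^2-E\|E(x|y)-x\|^2=E\|\hat x-E(x|y)\|^2 .$$
Given a set of covariances $C_x$ with more than one element, let $R$ be the infimum of the worst-case regret over all measurable estimators. Let $R_L$ be the infimum over linear estimators.

We consider two kinds of uncertainty.

* In a **matrix interval**, $C_0\le C_x\le C_1$ with $C_0\ge0$. This includes the spectral-norm ball of [3, eq. (8)].
* In a **band model**, $C_x$ has fixed, known eigenvectors, and its eigenvalues satisfy $0\le l_i\le\delta_i\le u_i$. Absorbing the eigenvectors into $H$, we take $C_x=\Delta=\operatorname{diag}(\delta_i)$. The model is *commuting* if $H^TC_w^{-1}H$ is also diagonal, which is the setting of [3, Theorem 3].

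Let $\Gamma_m$ be the supremum of $R_L/R$ over all band models with $m$ components. Let $\Gamma_m(\epsilon)$ be the supremum over those that satisfy
$$u_i-l_i\le\epsilon(u_i+l_i),\qquad 1\le i\le m. \tag{2}$$

Put $N=(H^TC_w^{-1}H)^{-1}$ and $z=NH^TC_w^{-1}y$. The residual $y-Hz$ has a fixed law and is independent of $(x,z)$. Averaging an estimator over it preserves linearity and cannot increase the regret, so we may write $\hat x=z-Nf(z)$. The covariance of $z$ is $S=N+C_x$, and $E(x|y)=z-NS^{-1}z$. Therefore
$$R=\inf_f\sup_{S\in\mathcal S}E\|M(f(z)-S^{-1}z)\|^2,\qquad R_L=\inf_K\sup_{S\in\mathcal S}\|M(K-S^{-1})S^{1/2}\|_F^2, \tag{3}$$
where $M=N$ and $\mathcal S$ is the set of possible $S$.

We use (3) to define $R$ and $R_L$ for any set $\mathcal S$ of positive definite matrices and any matrix $M$ of compatible size. Both values are unchanged by the substitution $S\to TST^T$, $M\to MT^T$ with $T$ invertible. We refer to such a substitution as a *normalization*. Our lower bounds on $R$ all use the fact that $R$ is at least the Bayes regret of any prior on $\mathcal S$.

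The regret at $A$ of the filter matched to $B$ is
$$d(A,B)=\|M(A^{-1}-B^{-1})A^{1/2}\|_F^2=\operatorname{Tr}\big(M(A^{-1}-2B^{-1}+B^{-1}AB^{-1})M^T\big), \tag{4}$$
which is also unchanged by normalization. In both uncertainty models $\mathcal S$ has a largest element $B$. The filter matched to $B$ is the minimax MSE estimator of [3, Section 3], and its worst-case regret is
$$D=\sup_{A\in\mathcal S}d(A,B)\ge R_L .$$
Our upper bounds will be proved for $D$. To bound $R_L$ from below, we use the following consequence of the triangle inequality, valid for all $A,B\in\mathcal S$:
$$\|M(A^{-1}-B^{-1})\|_F\le\sqrt{R_L}\,\big(\lambda_{\min}(A)^{-1/2}+\lambda_{\min}(B)^{-1/2}\big). \tag{5}$$

The next lemma, proved in Appendix A, allows us to construct examples directly in the form (3).

**Lemma 1.** *Let $V$ be $k\times q$, let $M$ be $p\times k$ of rank $p$, and let $\mathcal S=\{I+V\Delta V^T: l_i\le\delta_i\le u_i\}$ with $l_i\ge0$. Suppose that the values (3) satisfy $R_L\ge a>0$ and $R\le b$, where $b>0$. Then $\Gamma_m\ge a/b$ for every $m\ge p+q$. If the bands satisfy (2), then also $\Gamma_m(\epsilon)\ge a/b$.*

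## 3 Commuting Bands and Matrix Intervals

We first treat the two models of [3]. In both, the lower bound on $R$ reduces to a scalar problem.

**Lemma 2.** *Let $0<A\le B$, and normalize so that $A=I$ and $B=\operatorname{diag}(b_i)$. If $\mathcal S$ then contains all diagonal matrices between $A$ and $B$, we have $d(A,B)\le5R$.*

*Proof.* We claim that for each $b\ge1$ there is a prior on $s\in[1,b]$ under which $z\sim\mathcal N(0,s)$ satisfies
$$E\operatorname{Var}(z/s\mid z)\ge(1-1/b)^2/5. \tag{6}$$
Assume $b>1$ and put $\beta=1/b$. Let $\phi_\theta$ be the density of $\mathcal N(0,1/\theta)$, and for an estimator $f$ let $r_\theta=\int(f-\theta z)^2\phi_\theta\,dz$. Integrate the identity $(1-\beta)z=(z-f)+(f-\beta z)$ against $ze^{-cz^2/2}/\sqrt{2\pi}$, where $c>1/2$. The Cauchy–Schwarz inequality gives
$$(1-\beta)c^{-3/2}\le\alpha_1\sqrt{r_1}+\alpha_\beta\sqrt{r_\beta},\qquad \alpha_\theta=\theta^{-1/4}(2c-\theta)^{-3/4}.$$
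Hence the prior on $\{1,b\}$ with weights proportional to $\alpha_1,\alpha_\beta$ has Bayes regret at least $(1-\beta)^2c^{-3}(\alpha_1+\alpha_\beta)^{-2}$.

For $b\le9$, take $c=1$. By log-concavity, $\beta(2-\beta)^3\ge17^3/9^4$ on $[1/9,1]$. Thus $\alpha_1+\alpha_\beta<2.08<\sqrt5$, which gives (6). For $b>9$, use the prior on $\{1,9\}$ with $c=3/4$. Then $\alpha_1+\alpha_{1/9}<3.04$, so the Bayes regret exceeds $(8/9)^2(4/3)^3/3.04^2>1/5$. This proves the claim.

Now draw the diagonal entries of $S$ independently from these priors. Given $z$, the components of $S^{-1}z$ are independent. The Bayes regret is therefore at least $\sum_i\|Me_i\|^2(1-1/b_i)^2/5=d(A,B)/5$. □

If $B-A$ has rank one, the lemma requires only that $\mathcal S$ contain the segment from $A$ to $B$.

**Theorem 1 (Bounded loss).** *For every commuting band model, and for every matrix interval with any $H$ of rank $m$,*
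$$R_L\le D\le5R .$$
*There is a scalar model for which $R_L>4R$.*

*Proof.* In both models Lemma 2 applies to any $A\in\mathcal S$ and the largest element $B$. For commuting bands, the normalization is taken to be diagonal. This proves the upper bound.

For the example, let $H=C_w=1$ and $0\le C_x\le u$, so that $M=1$ and $S=s\in[1,1+u]$. By (5), $R_L\ge(1-(1+u)^{-1/2})^2$, which tends to 1 as $u\to\infty$.

Take $f(z)=\frac56ze^{-z^2/6}$ and put $p=\sqrt{3/(3+s)}\in[0,\sqrt3/2]$. Gaussian integration gives the regret as $F(p)+G(p)$, where
$$F(p)=\frac{25p(1-p^2)}{12(2-p^2)^{3/2}}-\frac53p^3,\qquad G(p)=\frac{p^2}{3(1-p^2)} .$$
Here $G$ is convex, and $F$ is concave because $F''=-\frac{25}{2}p(1+2p^2)(2-p^2)^{-7/2}-10p$. Replacing $F$ by a tangent therefore gives a convex upper bound, which need only be checked at the ends of an interval. The endpoint values below are rounded up.

| Interval | Tangent at | Endpoint values |
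|---|---|---|
| $[0,\,0.42]$ | $0.37$ | $0.195,\ 0.247$ |
| $[0.42,\,0.55]$ | $0.47$ | $0.248,\ 0.249$ |
| $[0.55,\,0.78]$ | $0.62$ | $0.249,\ 0.247$ |
| $[0.78,\,\sqrt3/2]$ | $\sqrt3/2$ | $0.184,\ 0.241$ |

Thus $R\le0.249$ for every $u$, and $R_L>4R$ for large $u$. □

## 4 Narrow Bands Without Commutation

Without commutation, the channel can average many independent variances into one quantity, which a nonlinear estimator can then learn. The following theorem determines the largest possible size of this effect.

**Theorem 2 (Narrow bands).** *There are absolute constants $c_1,c_2>0$ such that, for all $m\ge1$ and $0<\epsilon\le1/2$,*
$$c_1(1+\epsilon\sqrt m)\le\Gamma_m(\epsilon)\le c_2(1+\epsilon\sqrt m).$$
*The upper bound also holds for $D/R$.*

The upper bound relies on an inequality of van Trees type [12], proved in Appendix B.

**Lemma 3.** *Let $Y_1,\dots,Y_q$ be symmetric matrices, and write $Y_\xi=\sum_j\xi_jY_j$. Suppose that $I+Y_\xi\in\mathcal S$ and $\|Y_\xi\|\le1/2$ for all $\xi\in[-1,1]^q$, and that $\|Y_\xi\|_F^2\le g\|\xi\|^2$ for all $\xi$. Then*
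$$\sum_j\|MY_j\|_F^2\le144(1+g)R .$$

**Proposition 1.** *Suppose that $\mathcal S$ contains $A+\sum_{i=1}^qt_iv_iv_i^T$ for all $t\in[0,1]^q$, and let $B=A+\sum_iv_iv_i^T$. If $B-A\le\epsilon(B+A)$ with $\epsilon\le1/2$, then $d(A,B)\lesssim(1+\epsilon\sqrt q)R$.*

*Proof.* Normalize so that $(A+B)/2=I$. Put $a_i=v_i/\sqrt2$ and $Y=\sum_ia_ia_i^T$. Then $Y\le\epsilon I$, $A=I-Y$ and $B=I+Y$, so
$$d(A,B)=4\|MY(I-Y)^{-1/2}(I+Y)^{-1}\|_F^2\le8\|MY\|_F^2 .$$
Split $Y=Y'+Y''$, where $Y'$ collects the terms with $\|a_i\|^2\ge q^{-1/2}$. Let $W$ have these $a_i$ as its columns, so that $Y'=WW^T$ and $\|W\|^2\le\epsilon$.

Since $\|W\operatorname{diag}(\xi)W^T\|_F\le\epsilon\|\xi\|$, Lemma 3 applies to the individual terms of $Y'$ with $g=\epsilon^2$. Summing over those terms,
$$\|MY'\|_F^2\le\epsilon\sum\|Ma_i\|^2\le\epsilon\sqrt q\sum\|Ma_ia_i^T\|_F^2\lesssim\epsilon\sqrt q\,R .$$
For the remaining terms, $\|Y''\|_F^2\le\epsilon\operatorname{Tr}Y''\le\epsilon\sqrt q$. Applying Lemma 3 to the single matrix $Y''$ gives $\|MY''\|_F^2\lesssim(1+\epsilon\sqrt q)R$. □

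*Proof of Theorem 2.* For the upper bound, apply Proposition 1 with $A=N+\Delta$ and $v_i=\sqrt{u_i-\delta_i}\,e_i$. Its hypothesis follows from (2).

For the lower bound we may assume $\epsilon\sqrt m\ge8$, since $R_L\ge R$. Let $k$ be the power of 4 satisfying $\sqrt m/(8\epsilon)<k\le\sqrt m/(2\epsilon)$, and let $a=\lceil k\epsilon^2\rceil$. Then $k>4$, $a\le k/4$ and $k+ka\le m$.

When $k$ is a power of 4, the space $\mathbb R^k$ has $k/2+1$ mutually unbiased bases [13]. These are orthonormal bases such that any two vectors from different bases have squared inner product $1/k$. Let the columns of $V$ be the vectors of $a$ such bases, divided by $\sqrt a$. Take $S=I+V\Delta V^T$ with $\delta_i\in[1-\epsilon,1+\epsilon]$, and take $M=I$.

Since $(2\pm\epsilon)I\in\mathcal S$, inequality (5) gives
$$R_L\ge k\big((2-\epsilon)^{-1/2}-(2+\epsilon)^{-1/2}\big)^2\ge k\epsilon^2/8 .$$

The contribution of each basis to $S$ is a multiple of $I$ plus a traceless matrix of squared Frobenius norm at most $k\epsilon^2/a^2$. By unbiasedness, these traceless matrices are mutually orthogonal. Hence every $S\in\mathcal S$ has the form $sI+Z$, with $\operatorname{Tr}Z=0$ and $\|Z\|_F^2\le k\epsilon^2/a\le1$.

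Both $s$ and the eigenvalues $\lambda$ of $S$ are at least 1. Summing the identity
$$\frac1\lambda=\frac1s-\frac{\lambda-s}{s^2}+\frac{(\lambda-s)^2}{s^2\lambda}$$
over the eigenvalues gives $\operatorname{Tr}S^{-1}\le k/s+1$.

Now use the James–Stein function $f(z)=(k-2)z/\|z\|^2$. Integration by parts gives $E(f^TS^{-1}z)=E\operatorname{div}f=(k-2)^2E\|z\|^{-2}$. By Jensen's inequality,
$$E\|f-S^{-1}z\|^2=\operatorname{Tr}S^{-1}-(k-2)^2E\|z\|^{-2}\le\frac ks+1-\frac{(k-2)^2}{ks}\le5 .$$
Lemma 1 yields $\Gamma_m(\epsilon)\ge k\epsilon^2/40\ge\epsilon\sqrt m/320$. □

## 5 Arbitrary Bands

We now remove the restriction on the widths.

**Theorem 3 (Arbitrary bands).** *There is an absolute constant $c_3$ such that every band model with $m$ components satisfies*
$$R_L\le D\le(m+c_3m^{2/3})R .$$

To obtain the leading constant 1, we use a prior under which many components are strong and one, chosen at random, is absent. An estimator that knows the covariance has one direction free of interference. An estimator that does not know it cannot locate that direction. A similar concealment of accurate samples among inaccurate ones arises in mean estimation with unknown, unequal variances [14].

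**Proposition 2.** *Suppose that $\mathcal S$ contains $I+\sum_{i=1}^jt_iv_iv_i^T$ for all $t\in[0,1]^j$, and that $V=[v_1,\dots,v_j]$ satisfies $V^TV\ge j^2I$. Let $n_i$ be a unit vector in the range of $V$ that is orthogonal to all $v_h$ with $h\ne i$. Then*
$$\frac1j\sum_{i=1}^j\|Mn_i\|^2\le\big(1+O(j^{-1/3})\big)R,$$
*where the implied constant is absolute.*

*Proof.* We first construct the prior, then bound its Bayes regret in terms of three averages, and finally estimate the fluctuations of those averages.

Multiply each $v_i$ by the square root of the $i$th diagonal entry of $(V^TV)^{-1}$. This factor is at most $1/j$, so all $t\in[0,j^2]^j$ are now allowed. The new matrix $G=(V^TV)^{-1}$ has unit diagonal, and hence $G\le jI$. The columns of $VG$ are the vectors $n_i$, up to sign.

Put $\sigma=j^{2/3}$ and $\eta=j^{-1/3}$, so that $\sigma/j=j/\sigma^2=\eta$. Define
$$S_0=I+\sigma^2VV^T,\qquad S_i=S_0-\sigma^2v_iv_i^T,\qquad K=\sigma^2(G+\sigma^2I)^{-1},\qquad b_i=\frac1{1-K_{ii}} .$$
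We have $(1+\eta)^{-1}I\le K\le I$ and $G/(\sigma^2+j)\le I-K\le G/\sigma^2$. Therefore $\max(2,\sigma^2)\le b_i\le2\sigma^2$.

Moreover, $\sigma^2S_0^{-1}V=VGK$ and $\sigma^2V^TS_0^{-1}V=K$. The matrix inversion lemma gives
$$S_i^{-1}=S_0^{-1}+r_ir_i^T,\qquad r_i=\sigma\sqrt{b_i}\,S_0^{-1}v_i=\frac{\sqrt{b_i}}{\sigma}VGKe_i .$$
Writing $a_i=\|Mr_i\|^2$, we obtain
$$\sum_ia_i\ge\|MVGK\|_F^2\ge(1+\eta)^{-2}\sum_i\|Mn_i\|^2 . \tag{7}$$

Let $E_i$ denote expectation under $S_i$, and put $\xi_i=r_i^Tz$. Then $E_0\xi_i\xi_h=\sqrt{b_ib_h}K_{ih}$. Under $S_0$, therefore, $\xi_i$ has variance $b_i-1$, and the correlation matrix $P$ of the $\xi_i$ satisfies $P\le2I$.

The likelihood ratio of $S_i$ to $S_0$ is $L_i=\sqrt{b_i}\,e^{-\xi_i^2/2}$, and $E_i\xi_i^2=1-1/b_i$. Lemma 2, applied to the segment from $S_i$ to $S_0$, gives
$$a_i(1-1/b_i)=d(S_i,S_0)\le5R,\qquad\text{so}\qquad a_i\le10R . \tag{8}$$

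Take the uniform prior on $S_1,\dots,S_j$, and define
$$L=\frac1j\sum_iL_i,\qquad U=\frac1j\sum_iL_i\xi_iMr_i,\qquad Z=\frac1j\sum_iL_i\xi_i^2a_i .$$
For an estimator $f$, put $g=M(f-S_0^{-1}z)$. Its average regret is $E_0(L\|g\|^2-2g^TU+Z)$. The pointwise minimum of the integrand over $g$ is $Z-\|U\|^2/L$, which is nonnegative. Discarding the event $L<1/2$, we find
$$R\ge E_0Z-E_0\big(Z\,1_{\{L<1/2\}}\big)-2E_0\|U\|^2 . \tag{9}$$

For any square-integrable functions $\varphi_i$,
$$\operatorname{Var}_0\Big(\sum_i\varphi_i(\xi_i)\Big)\le2\sum_i\operatorname{Var}_0\varphi_i(\xi_i). \tag{10}$$
To see this, expand each $\varphi_i$ in orthonormal Hermite polynomials of the standardized $\xi_i$. Different degrees are uncorrelated. The covariance matrix at degree $r\ge1$ is the entrywise power $P^{\circ r}$. By the Schur product theorem, $2I-P^{\circ r}=(2I-P)\circ P^{\circ(r-1)}\ge0$, which proves (10).

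For $r=0,1,2$ we have $E_0L_i^2\xi_i^{2r}=E_iL_i\xi_i^{2r}\le3\sqrt{b_i}\lesssim\sigma$. Also $E_0L=1$ and $E_0U=0$. From (8) and (10),
$$\operatorname{Var}_0L\lesssim\eta,\qquad E_0\|U\|^2\lesssim\eta R,\qquad\operatorname{Var}_0Z\lesssim\eta R^2 .$$
By Chebyshev's inequality, the event $L<1/2$ has probability $p\lesssim\eta$ under $S_0$. Since $E_0Z\le5R$,
$$E_0\big(Z\,1_{\{L<1/2\}}\big)\le pE_0Z+\sqrt{p\operatorname{Var}_0Z}\lesssim\eta R .$$
Thus (9) gives $E_0Z\le(1+O(\eta))R$. Finally,
$$\frac1j\sum_ia_i=E_0Z+\frac1j\sum_i\frac{a_i}{b_i}\le E_0Z+\frac{10R}{\sigma^2},$$
and (7) completes the proof. □

*Proof of Theorem 3.* Fix $A\in\mathcal S$ and normalize it to $I$. The part of the band above $A$ consists of the matrices $I+\sum_{i=1}^mt_iv_iv_i^T$ with $t\in[0,1]^m$, for suitable vectors $v_i$. For $J\subseteq\{1,\dots,m\}$, let $V_J$ have columns $v_i$, $i\in J$, and let $S_J=I+V_JV_J^T$. The largest element $B$ corresponds to the full index set.

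In the spirit of maximal-volume selection [15], choose $J$ to maximize $\theta^{-|J|}\det S_J$, where $\theta=2m^3$. For $i\in J$, the corresponding diagonal entry of $(I+V_J^TV_J)^{-1}$ equals $\det S_{J\setminus\{i\}}/\det S_J\le1/\theta$. For $i\notin J$, we have $1+v_i^TS_J^{-1}v_i=\det S_{J\cup\{i\}}/\det S_J\le\theta$. Bounding spectral norms by traces, we conclude that
$$V_J^TV_J\ge m^2I,\qquad B-S_J\le2m^4S_J . \tag{11}$$

Let $\Pi_J$ be the orthogonal projection onto the range of $V_J$. Since $I\le S_J$ and $I-S_J^{-1}\le\Pi_J$, equation (4) gives
$$d(I,B)\le\operatorname{Tr}(M\Pi_JM^T)+d(S_J,B). \tag{12}$$

By (11), Proposition 2 applies to every nonempty subset $J'\subseteq J$. Deleting an index $i$ from $J'$ decreases $\Pi_{J'}$ by $n_in_i^T$. Delete the indices of $J$ one at a time, always choosing one with the smallest current value of $\|Mn_i\|$. This gives
$$\operatorname{Tr}(M\Pi_JM^T)\le\sum_{j=1}^{|J|}\big(1+O(j^{-1/3})\big)R\le\big(m+O(m^{2/3})\big)R .$$

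For the second term in (12), put $\ell=\lceil\log_2(4m^4)\rceil$. Define $A_0=S_J$ and $A_r=S_J+2^{r-\ell}(B-S_J)$ for $1\le r\le\ell$. By (11), $A_{r-1}\le A_r\le2A_{r-1}$. Proposition 1 therefore applies to each consecutive pair with $\epsilon=1/3$ and $q\le m$. Using the triangle inequality and $A_0\le A_{r-1}$,
$$d(S_J,B)\le\ell\sum_{r=1}^\ell d(A_{r-1},A_r)\lesssim\ell^2\sqrt m\,R\lesssim m^{2/3}R .$$
Taking the supremum over $A$ proves the theorem. □

## 6 An Example With Loss $m-1$

We next show that the leading term of Theorem 3 cannot be improved. The example has one desired component and $k=m-1$ interferers with nearly parallel signatures. To protect against large powers, a linear estimator must suppress all $k$ directions. For any particular powers, however, a nonlinear estimator can treat all but one direction almost correctly.

**Theorem 4.** *For every $m\ge2$, we have $\Gamma_m\ge m-1$. Consequently $\Gamma_m/m\to1$.*

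*Proof.* Choose distinct $t_1,\dots,t_k\in[0,\eta]$, and let $V$ have columns $v_i=(1,t_i,\dots,t_i^{k-1})^T$. We index the coordinates by $0,\dots,k-1$. Take $M=(1,\dots,1)$ and $S=I+V\Delta V^T$ with $0\le\delta_i\le u$. Since $V$ is invertible, (5) with $A=I$ and $B=I+uVV^T$ gives $\liminf_{u\to\infty}R_L\ge k$ for each fixed $\eta$.

We construct an estimator with regret at most $1+o(1)$ as $\eta\to0$, uniformly over $\delta\in[0,\infty)^k$. Lemma 1 then proves the theorem. Below, $k$ is fixed, all $O$ and $o$ terms are uniform in $\delta$, and $\|X\|_2=(EX^2)^{1/2}$.

Write $z=w+\sum_ix_iv_i$, with independent $w\sim\mathcal N(0,I)$ and $x_i\sim\mathcal N(0,\delta_i)$. The target $S^{-1}z$ is then $\hat w=E(w|z)$. Identifying a polynomial $P$ of degree less than $k$ with its coefficient vector, we have
$$\langle P,z\rangle=\langle P,w\rangle+\sum_ix_iP(t_i).$$
For $J\subseteq\{1,\dots,k\}$ and $0\le r\le k$, define
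$$\nu(P)^2=\sum_i\delta_iP(t_i)^2,\qquad P_J(t)=\prod_{i\in J}(t-t_i),\qquad\nu_r=\min_{|J|=r}\nu(P_J).$$
Then $\nu_k=0$ and $\nu_{r+1}\le\eta\nu_r$. We need two estimates, valid for $r<k$:
$$\|\langle t^{r-|J|}P_J,z\rangle-w_r\|_2\le O(\eta)+\eta^{r-|J|}\nu(P_J)\qquad\text{if }|J|\le r, \tag{13}$$
$$\|\hat w_r\|_2\le O(\eta)+k/\nu_r\qquad\text{if }\nu_r>0. \tag{14}$$
The first holds because $t^{r-|J|}P_J$ is monic of degree $r$ and its other coefficients are $O(\eta)$.

For the second, note that $\|\hat w_r\|_2$ is the largest covariance of $w_r$ with a unit-variance linear function of $z$. It is therefore the largest coefficient of $t^r$ among polynomials with $\|P\|^2+\nu(P)^2=1$.

Choose $J$ of size $r+1$ to maximize
$$\prod_{i\in J}\delta_i\prod_{i,h\in J,\ i<h}(t_i-t_h)^2.$$
The maximum is positive, because $\nu_r>0$ requires more than $r$ positive variances. Exchanging $i\in J$ for an index outside $J$ cannot increase this product. Hence $\delta_iP_{J\setminus\{i\}}(t_i)^2$ is the largest term of $\nu(P_{J\setminus\{i\}})^2$, and so it is at least $\nu_r^2/k$. The divided difference of $P$ on these nodes thus satisfies
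$$\Big|\sum_{i\in J}\frac{P(t_i)}{P_{J\setminus\{i\}}(t_i)}\Big|\le\frac{\sqrt k}{\nu_r}\sum_{i\in J}\sqrt{\delta_i}\,|P(t_i)|\le\frac k{\nu_r}.$$
The divided difference of $t^s$ is 0 for $s<r$, is 1 for $s=r$, and is $O(\eta)$ for $s>r$. This proves (14).

We now define the estimator. Let $T=\eta^{-1/8}$. Call $J$ *accepted* if $|J|=k$ or $|\langle P_J,z\rangle|\le T$. Let $\hat J$ be a smallest accepted set, with ties broken in a fixed way, and let $\hat\jmath=|\hat J|$. For $r\le\hat\jmath$, set $f_r=0$. For $r>\hat\jmath$, let $f_r$ be $\langle t^{r-\hat\jmath}P_{\hat J},z\rangle$ clipped to $[-T,T]$.

To analyze it, let $j$ be the least index with $\nu_j\le\eta^{-1/2}$. Let $\mathcal E$ be the event that no set with $\nu(P_J)>\eta^{-1/2}$ is accepted and every set with $\nu(P_J)\le\sqrt T$ is accepted. By Gaussian density and tail bounds, its complement has probability $O(T\eta^{1/2})+O(e^{-T/4})=O(T^{-3})$. Since $|f_r|\le T$, while $w_r$ and $\hat w_r$ are Gaussian with variance at most 1, the complement contributes $o(1)$ to all second moments below.

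On $\mathcal E$ we have $\nu(P_{\hat J})\le\eta^{-1/2}$, so $\hat\jmath\ge j$. Also $\hat\jmath\le j+1$, because $\nu_{j+1}\le\sqrt\eta$ when $j<k$. We sum (13) over the finitely many possible sets $\hat J$. Clipping is 1-Lipschitz and changes $w_r$ by $o(1)$ in mean square, so
$$\|f_r-w_r1_{\{r>\hat\jmath\}}\|_2=o(1).$$

For $r<j$, (14) gives $\|\hat w_r\|_2=o(1)$. For $r>j$, apply (13) to a set attaining $\nu_j$. Since $\hat w_r$ is the best estimate of $w_r$, we get $\|\hat w_r-w_r\|_2=o(1)$. Thus $\|f_r-\hat w_r\|_2=o(1)$ unless $r\in\{j,j+1\}$. For these two coordinates, when they exist, there are two cases.

* If $\nu_j\le\sqrt T$, then $\hat\jmath=j$ on $\mathcal E$. The error in coordinate $j+1$ is $o(1)$, and the error in coordinate $j$ is $-\hat w_j+o(1)$.
* If $\nu_j>\sqrt T$, then (14) shows that the error in coordinate $j$ is $o(1)$. The error in coordinate $j+1$ is $-w_{j+1}1_{\{\hat\jmath=j+1\}}+o(1)$.

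In either case at most one coordinate has a nonvanishing error, and the norm of that error is at most $1+o(1)$. Hence $\|M(f-\hat w)\|_2\le1+o(1)$, as required. The limit $\Gamma_m/m\to1$ follows from Theorem 3. □

## 7 Conclusion

We determined how much nonlinear estimators can reduce the minimax regret in the real Gaussian linear model under two kinds of covariance uncertainty. For matrix intervals and commuting bands, the largest factor is between 4 and 5. For bands without commutation, it is of order $1+\epsilon\sqrt m$ at relative half-width $\epsilon\le1/2$, and it is asymptotic to $m$ when the widths are unrestricted. The commutation assumption of [3] therefore does more than simplify the linear problem: it also keeps the cost of linearity bounded.

The exact constant in Theorem 1 and the order of $\Gamma_m-m$ remain open. It would also be of interest to describe the transition from $\sqrt m$ to $m$ as the ratios $u_i/l_i$ grow.

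## A Proof of Lemma 1

Scaling $M$ multiplies $R_L$ and $R$ by the same factor, so we may assume $\|M\|<1$. By appending zero columns to $V$, with known variances, we may also assume $m=p+q$.

For $\alpha>0$, let $x=(x',x'')$ have covariance $\operatorname{diag}(I_p,\Delta/\alpha^2)$, and set
$$H=\begin{bmatrix}M^T&\alpha V\\0&I_q\end{bmatrix},\qquad C_w=\begin{bmatrix}I-M^TM&0\\0&I_q\end{bmatrix}.$$
This is a band model in which $H$ has rank $m$. It satisfies (2) whenever the original bands do. The first block $y_1$ of $y$ has covariance exactly $S=I+V\Delta V^T$.

As $\alpha\to\infty$, uniformly in $\Delta$, the covariance $C_y$ tends to $\operatorname{diag}(S,I)$ and the cross covariance $C_{xy}$ tends to $\operatorname{diag}(M,0)$. The Wiener matrix $C_{xy}C_y^{-1}$ therefore tends uniformly to $\operatorname{diag}(MS^{-1},0)$. The estimators $\hat x=(Mf(y_1),0)$ show that the minimax regret of this model has limit superior at most $R$.

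Now consider any linear estimator. Since $M$ has full row rank, its upper left block can be written as $MK$. Since $C_y\ge(1-o(1))\operatorname{diag}(S,I)$, the square root of its regret is at least
$$(1-o(1))\|M(K-S^{-1})S^{1/2}\|_F-o(1),$$
uniformly in the estimator and in $\Delta$. The linear minimax regret of the model thus has limit inferior at least $R_L$. □

## B Proof of Lemma 3

Put $Q=\sum_j\|MY_j\|_F^2$ and $S=I+Y_\xi$. Averaging $Y_\xi^2\le I/4$ over sign vectors $\xi$ gives $\sum_jY_j^2\le I/4$.

Draw the $\xi_j$ independently with density $\cos^2(\pi\xi_j/2)$ on $[-1,1]$. This density has mean zero, variance less than $1/4$ and Fisher information $\pi^2$. Let $p(\xi,z)$ be the joint density of $\xi$ and $z$, and define
$$\psi=\sum_j\frac{\partial\log p}{\partial\xi_j}\,MY_jz .$$

Let $f$ have finite Bayes regret. The prior vanishes on the boundary, so integration by parts in each $\xi_j$, followed by $E(zz^T|\xi)=S$, gives
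$$E\,\psi^TM(S^{-1}z-f)=\sum_jE\operatorname{Tr}(Y_jM^TMS^{-1}Y_j)=Q-\sum_jE\operatorname{Tr}(Y_jM^TMY_\xi S^{-1}Y_j).$$
Since $\|S^{-1}\|\le2$,
$$\sum_jE\|MY_\xi S^{-1}Y_j\|_F^2\le E\|MY_\xi\|_F^2\le Q/4 .$$
By the Cauchy–Schwarz inequality, the sum subtracted from $Q$ is at most $Q/2$. A second application of that inequality, followed by minimization over $f$, gives
$$Q^2/4\le R\,E\|\psi\|^2 . \tag{15}$$

Write $\psi=\psi_1+\psi_2$, where $\psi_1$ comes from the prior and $\psi_2$ from the likelihood. The prior scores are independent and centered, and $S\le\frac32I$. Hence $E\|\psi_1\|^2\le\frac32\pi^2Q$.

To bound $\psi_2$, fix $\xi$. Put $\omega=S^{-1/2}z$ and $Z_j=S^{-1/2}Y_jS^{-1/2}$. For every vector $a$ we have $\|\sum_ja_jZ_j\|_F^2\le4g\|a\|^2$, and averaging over signs gives $\sum_jZ_j^2\le I$.

Fix a row index, and let $b_j^T$ be that row of $MY_jS^{1/2}$. The corresponding component of $\psi_2$ is $\omega^Th(\omega)$, where
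$$h(\omega)=\tfrac12\sum_jb_j\,(\omega^TZ_j\omega-\operatorname{Tr}Z_j).$$
Gaussian integration by parts [16] gives $E(\omega^Th-\operatorname{div}h)^2=E\|h\|^2+E\operatorname{Tr}((\nabla h)^2)$. Therefore
$$E(\omega^Th-\operatorname{div}h)^2\le E\|h\|^2+E\|\nabla h\|_F^2=\frac32\sum_r\Big\|\sum_jb_{jr}Z_j\Big\|_F^2\le6g\sum_j\|b_j\|^2 .$$
Also,
$$E(\operatorname{div}h)^2=\Big\|\sum_jZ_jb_j\Big\|^2\le\sum_j\|b_j\|^2 .$$
It follows that $E(\omega^Th)^2\le(12g+2)\sum_j\|b_j\|^2$. Summing over the rows gives $E\|\psi_2\|^2\le(18g+3)Q$.

Altogether, $E\|\psi\|^2\le(3\pi^2+6+36g)Q\le36(1+g)Q$. Substituting this into (15) proves the lemma. □
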